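\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\Mns}{\mathcal M^{\mathrm{ns}}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\half}{\lfloor k/2\rfloor}

\title{Counting the inequalities that describe the general Markov model on phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributions produced by the $k$-state general Markov model on a binary tree with $n$ leaves form a semialgebraic subset of a phylogenetic variety. We ask how many polynomial inequalities, of any degree, are needed to cut this set out of the variety. For nonsingular stochastic parameters the answer is exactly the dimension of the model, and we give an optimal system explicitly. For nonsingular real parameters it is exactly $(n-2)\lfloor k/2\rfloor$, so for $k\ge4$ no single polynomial can replace the sign test that Cayley's hyperdeterminant provides for $k=2$. When singular parameters are admitted, the form of the answer depends on $k$. The full 2-state model is defined by one explicit system of $10n-15$ inequalities, with no division into cases, and at least $4n-5$ are needed. For $k\ge3$ no single system suffices, and a union of systems must have exponentially many members. For $k\ge16$ and caterpillar trees, no Boolean formula of bounded depth and polynomial size describes the model.
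\end{abstract}

\section{Introduction}

A Markov model of sequence evolution assigns, to a tree and a choice of transition matrices, the joint distribution of the states at the leaves. The polynomial equations satisfied by these distributions, known as phylogenetic invariants, define a variety. The model occupies only part of this variety, and inequalities are needed to say which part. Such inequalities already appear in the work of Cavender and Felsenstein \cite{CF}, and complete lists are now known in several cases.

For two states, descriptions were found by Zwiernik and Smith \cite{ZS} and by Klaere and Liebscher \cite{KL}, and the algebraic boundary was determined in \cite{ARSZ}. Allman, Rhodes, and Taylor \cite{ART}, building on \cite{AJRS}, treated every number $k$ of states and every binary tree, provided the parameters are nonsingular. They express nonnegativity of the parameters as positive semidefiniteness of quadratic forms. For singular parameters much less is known, although Seigal and Mont\'ufar \cite{SM} settled the case of three binary leaves joined to a 3-state hidden variable.

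Several remarks in \cite{ART} concern the length of these descriptions. Two systems for the 3-leaf tree are compared by counting their polynomials. The system for larger trees, which uses $2^{k^2}-1$ minors for each internal edge, is observed to be redundant. A sign test for real parameters is reported to be known only for $k\le3$. Singular parameters are treated for $k=2$ by listing cases, whose number grows quickly with the tree, and are set aside for $k\ge 3$ because still more cases arise. These remarks suggest a single question: \emph{how short can a description be, if polynomials of any degree are allowed?} We know of no earlier lower bound for these models on $n$-leaf trees.

\smallskip

For nonsingular parameters we answer the question exactly. Take the phylogenetic invariants as given, and let
\[
d=(k-1)+(2n-3)k(k-1)
\]
be the number of free parameters on a binary tree with $n$ leaves. We give $d$ explicit inequalities for the image of the nonsingular stochastic parameters, and show that no Boolean combination of sign conditions on fewer polynomials will do. If the distribution is known in advance to have positive entries, then exactly $d-n(k-1)$ inequalities are needed to test for positive nonsingular parameters. Testing only for real nonsingular parameters takes exactly $(n-2)\half$.

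For the full model, with singular parameters included, we find a sharp difference between two states and three. When $k=2$ the cases can all be avoided, and one system of $10n-15$ inequalities defines the model. This is within a factor $5/2$ of the minimum. When $k\ge3$, any description as a union of systems has at least $(7/4)^{\lfloor k/3\rfloor\lfloor (n+1)/4\rfloor}$ of them. When $k\ge16$, which includes amino acid models, more elaborate logic is of limited help: on caterpillar trees, formulas of any fixed depth have superpolynomial size.

\smallskip

The general background is the theorem of Br\"ocker \cite{Br91} and Scheiderer \cite{Sch}. On a real variety of dimension $d\ge1$, any system of strict inequalities can be replaced by $d$ of them, and any system of non-strict inequalities by $d(d+1)/2$. That theorem does not supply the polynomials. Our lower bounds use an elementary form of the fan argument from this theory \cite{ABR}, which is also close to Rabin's bound for an orthant \cite{Rabin}. The number $\half$ comes from Br\"ocker's work on orbit spaces \cite{Br98}, and the quadratic forms we start from are those of \cite{ART}. The main new constructions are a generating function over families of paths, which removes the cases when $k=2$, and a way to encode Boolean formulas in singular distributions.

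\smallskip

In \S\ref{sec:def} we fix notation and prove the lemma behind all of the lower bounds. Nonsingular stochastic parameters are the subject of \S\ref{sec:ns}, and real parameters of \S\ref{sec:real}. The full model is treated in \S\ref{sec:two} for two states, and in \S\ref{sec:three} for three or more.

\section{Definitions and notation}\label{sec:def}

\subsection{Parameters and realizations}

Throughout, $k\ge2$ and $T$ is an unrooted binary tree with $n\ge3$ leaves. Each vertex $v$ carries a $k$-state variable $X_v$. Once a root is chosen, \emph{parameters} for the model GM($k$) are a root vector and a $k\times k$ matrix $M_e$ for each edge, with the vector and all rows summing to 1. They may be complex, real, or \emph{stochastic} (nonnegative). They determine the joint distribution $P$ at the leaves. As in \cite{ART}, a \emph{distribution} is any tensor whose entries sum to 1, and a \emph{probability distribution} is a nonnegative one.

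Parameters are \emph{nonsingular} if every $M_e$ is invertible and the marginal distribution $\pi_v$ at every vertex has no zero entry. For stochastic or nonsingular parameters the root can be moved to any vertex, and positivity and nonsingularity are preserved \cite[Lemmas 5.1, 5.2]{ART}. We write
\[
\M^+\subset\Mns\subset\M
\]
for the images of the positive nonsingular, the stochastic nonsingular, and all stochastic parameters. The image of the real nonsingular parameters is $\M^{\R}$. The set $\M$ is compact, and $\M^+$ is dense in it. All four sets lie in $V$, the set of real points of the Zariski closure of $\M$.

It is often convenient to drop the normalization. Given a vector $w$ at the root $r$ and matrices $W_e$ on the edges, put
\[
\varphi(w,W)(x)=\sum_h w(h_r)\prod_{e=(u,v)}W_e(h_u,h_v),
\]
where $h$ runs over assignments of states to the vertices that extend the leaf pattern $x$. Set $\mu_u=\ones$ if $u$ has no children, and $\mu_u(s)=\prod_{e=(u,v)}(W_e\mu_v)(s)$ otherwise. Suppose that $w\cdot\mu_r$ and all vectors $W_e\mu_v$ are positive. Then $\varphi(w,W)/(w\cdot\mu_r)$ arises from the parameters
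\begin{equation}\label{eq:normalize}
\pi_r(s)=\frac{w(s)\mu_r(s)}{w\cdot\mu_r},\qquad
M_e=\diag(W_e\mu_v)^{-1}W_e\diag(\mu_v),
\end{equation}
whose entries have the same signs as those of $w$ and $W_e$.

A \emph{realization} of $P$ is an expression $P=\varphi(w,W)$ with nonnegative weights, in which each internal vertex may have its own number of states. By \eqref{eq:normalize} and compactness, a distribution lies in $\M$ if, and only if, it has a realization with at most $k$ states at every internal vertex. Summing out leaves turns a realization of $P$ into one of a marginal. In the other direction, suppose that $P$ is a product of distributions on sets of leaves that span vertex-disjoint subtrees. Realizations on those subtrees then combine to one of $P$, using a single state at every other internal vertex and matrices of rank one on the other edges.

\subsection{Marginals and frames}

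We write $P_{ab}$, $P_{abc}$, and so on for the joint distributions of the indicated variables. Repetitions are allowed, so $P_{aa}=\diag(\pi_a)$. When nonsingular parameters are given, we use this notation for internal vertices too, and put $N_{va}=\diag(\pi_v)^{-1}P_{va}$. This matrix is invertible, and its rows sum to 1.

Let $u\ne v$ be vertices. A \emph{frame} for the path $uv$ is a quadruple of leaves $(a,a',b,b')$ chosen as follows. If $u$ is internal, then $a$ and $a'$ lie one in each of the two branches at $u$ that do not contain $v$. If $u$ is a leaf, then $a=a'=u$. The leaves $b,b'$ are related to $v$ in the same way. Let $\Flat_{ab|a'b'}$ be the $k^2\times k^2$ matrix formed from $P_{aa'bb'}$, with rows indexed by the states of $a,b$. For nonsingular parameters, conditional independence gives
\begin{equation}\label{eq:frame}
\begin{gathered}
\Flat_{ab|a'b'}=(N_{ua}\otimes N_{vb})^T\diag(P_{uv})\,(N_{ua'}\otimes N_{vb'}),\\
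P_{ab}=N_{ua}^TP_{uv}N_{vb},\qquad P_{aa'}=N_{ua}^T\diag(\pi_u)N_{ua'} .
\end{gathered}
\end{equation}
Here $\diag(P_{uv})$ has the $k^2$ entries of $P_{uv}$ on its diagonal.

\subsection{The nonsingular locus}

For $k\times k$ matrices $U_i$, let $\Diag(\ones)\cdot(U_1,U_2,U_3)$ be the sum over $s$ of the tensor products of their $s$th rows. We use two results of \cite{ART}. By Proposition 3.3 there, a 3-leaf distribution of this form, with invertible $U_i$ and with every $P_{ab}$ invertible, arises from nonsingular complex parameters. By Proposition 5.5, a distribution arises from nonsingular complex parameters on $T$ if all its 3-leaf marginals do and its flattenings along the edges of $T$ have rank at most $k$. Those parameters are unique up to \emph{label swapping}, that is, up to permuting the states at internal vertices.

Following Chang \cite{Chang}, for distinct leaves $a,b,c$ put $E_s=P_{bc}^{-1}P_{abc}(s,\cdot,\cdot)$. Let $G_{abc}$ be the symmetric matrix with entries $\tr(E_sE_{s'})$, and define the polynomial
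\[
\delta(P)=\prod_{a\le b}\det P_{ab}\ \prod_{a<b<c}\det\bigl((\det P_{bc})^2G_{abc}\bigr).
\]

\begin{lemma}\label{lem:delta}
A point $P\in V$ arises from nonsingular complex parameters if, and only if, $\delta(P)\ne0$. In that case:
\begin{enumerate}
\item[(i)] All parameters giving $P$ are nonsingular, and they agree up to label swapping.
\item[(ii)] Complex conjugation acts on the states at each internal vertex $v$ by an involution, with $j_v$ transpositions, say. The parameters are real exactly when every $j_v$ is $0$.
\item[(iii)] If $a,b,c$ lie in the three branches at $v$, then $G_{abc}$ is invertible and has $j_v$ negative eigenvalues. For any leaf $a$, the real matrix $N_{va}^T\diag(\pi_v)N_{va}$ is positive definite exactly when $j_v=0$ and $\pi_v$ is positive.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P_{abc}=\Diag(\ones)\cdot(U_1,U_2,U_3)$ and $P_{bc}$ is invertible, then
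\begin{equation}\label{eq:eig}
E_s=U_3^{-1}\diag(U_1\ones)^{-1}\diag(U_1\mathbf e_s)\,U_3 .
\end{equation}
Thus the joint eigenvalues of the $E_s$ are the rows of $U_1$, scaled to sum to 1. For nonsingular parameters they are the rows of $N_{va}$. Hence $G_{abc}=N_{va}^TN_{va}$, and with \eqref{eq:frame} this gives $\delta\ne0$. If instead $M_e$ is singular, or $\pi_v$ has a zero entry, then $P_{ab}$ is singular for a path $ab$ through $e$ or $v$, where we take $a=b=v$ if $v$ is a leaf. So singular parameters give $\delta=0$.

Now let $P\in V$ with $\delta(P)\ne0$. The $E_s$ commute at $P$, because they commute on $\M^+$. Triangularize them simultaneously, and let $N$ have their joint eigenvalues as rows. Since $G_{abc}=N^TN$ is invertible, these rows are independent. In particular they are distinct, so $E_s=U^{-1}\diag(N\mathbf e_s)U$ for some $U$. Therefore $P_{abc}=\Diag(\ones)\cdot(N,(P_{bc}U^{-1})^T,U)$. Edge flattenings have rank at most $k$ on $V$, so the two quoted results give nonsingular parameters, and (i) follows.

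The conjugate parameters also give $P$. By (i), conjugation therefore permutes the rows of $N_{va}$ and the entries of $\pi_v$ in the same way, which proves (ii). Both quadratic forms in (iii) can be written $\sum_sy_s\ell_s^2$, with independent linear forms $\ell_s$ and with $y_s=1$ or $y_s=\pi_v(s)$. A real state contributes a square with the sign of $y_s$. A conjugate pair contributes $2\operatorname{Re}(y_s\ell_s^2)$, which has signature $(1,1)$.
\end{proof}

\subsection{Descriptions and corners}

A \emph{description} of a set $\mathcal S\subset V$ is a Boolean formula that holds at $P\in V$ exactly when $P\in\mathcal S$. Its atoms are conditions $f>0$, $f\ge0$, $f=0$, or $f\ne0$, for real polynomials $f$ of any degree. The equations of $V$ are not counted. A \emph{system} is a conjunction of atoms. A description \emph{relative to} a subset of $V$ need only be correct on that subset.

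\begin{lemma}\label{lem:corner}
Let $P(t)\in V$ have entries that are real rational functions of $t\in\R^m$. Fix a description, and finitely many nonzero rational functions of $t$. There are arbitrarily small $t$ with positive entries such that the following hold at the $2^m$ points $\epsilon t=(\epsilon_1t_1,\dots,\epsilon_mt_m)$, $\epsilon\in\{\pm1\}^m$. The tensors $P(\epsilon t)$ are defined, and the given functions do not vanish. For each polynomial $f$ of the description, the sign of $f(P(\epsilon t))$ is either always $0$, or of the form $\pm\prod_{i\in I}\epsilon_i$.
\end{lemma}

\begin{proof}
Put $t_i=\tau^{\alpha_i}$, where the $\alpha_i>0$ are linearly independent over $\mathbb Q$. As $\tau\to0$, each nonzero numerator and denominator involved is dominated by one of its monomials.
\end{proof}

We call the points $P(\epsilon t)$ a \emph{corner}. The lemma will be used in two ways.
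\begin{enumerate}
\item[(a)] If exactly one $\epsilon$ gives a point of $\mathcal S$, then the description has at least $m$ polynomials. Indeed, fewer than $m$ characters of $\{\pm1\}^m$ have a nontrivial common kernel.
\item[(b)] The set of $\epsilon$ satisfying any one system in the description is empty or a coset of a subgroup.
\end{enumerate}

\section{GM($k$) with nonsingular stochastic parameters}\label{sec:ns}

Root $T$ at a leaf, and let $(p_1,\dots,p_k)$ be the marginal of $P$ there. For each edge $e=(u,v)$, directed away from the root, fix a frame and put
\[
H_e=\Flat_{ab|a'b'}\cdot\bigl(P_{ba'}^{-1}P_{ba}\otimes P_{ab'}^{-1}P_{ab}\bigr).
\]
For an internal edge this is the matrix of \cite[Proposition 5.6]{ART}. If $P\in V$ and $\delta(P)\ne0$, then \eqref{eq:frame} shows that
\begin{equation}\label{eq:He}
H_e=(N_{ua}\otimes N_{vb})^T\diag(P_{uv})\,(N_{ua}\otimes N_{vb}).
\end{equation}
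The restrictions of this form to $\R^k\otimes\ones$ and $\ones\otimes\R^k$ are
\[
H_u=N_{ua}^T\diag(\pi_u)N_{ua}=P_{aa'}P_{ba'}^{-1}P_{ba},
\qquad H_v=N_{vb}^T\diag(\pi_v)N_{vb}.
\]
The information in $H_u$ has already been tested on the edge above $u$, so we remove it. Extend a basis of $\R^k\otimes\ones$ to a fixed basis of $\R^k\otimes\R^k$. Let $S_e$ be the Schur complement of $H_u$ in $H_e$, multiplied by an even power of $\delta$ that clears its denominators. It has size $k(k-1)$. Let $\sigma_{e,j}$ be the sum of its $j\times j$ principal minors.

\begin{theorem}\label{thm:ns}
A point $P\in V$ lies in $\Mns$ if, and only if, it satisfies the $d$ inequalities
\[
\delta^2p_sp_k>0\quad(1\le s<k),\qquad
\sigma_{e,j}\ge0\quad(e\text{ an edge},\ 1\le j\le k(k-1)).
\]
It lies in $\M^+$ if, and only if, all of them hold strictly. Every description of $\M^+$, of $\Mns$, or of $\M$ uses at least $d$ polynomials.
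\end{theorem}

\begin{proof}
A real symmetric matrix is positive semidefinite (definite) exactly when the elementary symmetric functions of its eigenvalues are nonnegative (positive). The inequalities are therefore necessary, by \eqref{eq:He}.

Suppose they hold. Then $\delta\ne0$, so $P$ arises from nonsingular complex parameters. The $p_s$ share a sign and sum to 1, so they are positive. We show, moving away from the root, that each vertex has real states and a positive marginal. If this holds at $u$, then $H_u$ is positive definite. As $S_e$ is positive semidefinite, so is $H_e$, and so is its restriction $H_v$. Since $H_v$ is invertible it is positive definite, and Lemma \ref{lem:delta} gives the claim at $v$. Now \eqref{eq:He} is a real congruence, so every $P_{uv}$ is nonnegative. It is positive exactly when $S_e$ is positive definite. This proves the first two statements.

For the lower bound, root $T$ at an internal vertex. Set $w(1)=1$, and set the first column of every $W_e$ equal to $\ones$. Let $t$ consist of the other $d$ weights, and let $P(t)$ be $\varphi(w,W)$ scaled to sum to 1. At $t=0$ we have $W_e\mu_v=\ones$ for all $e$. For small $t$, then, \eqref{eq:normalize} gives parameters with the same signs as the weights. Positive $t$ with all $W_e$ invertible give points of $\M^+$, so $\delta(P(t))$ is not identically zero.

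Choose a corner on which $\delta\ne0$. Its point with $\epsilon=\ones$ lies in $\M^+$. Each other point has a negative parameter, so it lies outside $\M$ by Lemma \ref{lem:delta}(i). The bound follows from (a).
\end{proof}

\emph{Remark.} For DNA on a 4-leaf tree the optimal system has $63$ inequalities. The conditions of \cite[Theorem 5.7]{ART} use $65535$ minors for the internal edge alone. Those minors have lower degree, and we have made no attempt to keep degrees small.

\smallskip

One may know beforehand that $P$ has positive entries. Although this amounts to $k^n$ inequalities, it saves only $n(k-1)$.

\begin{theorem}\label{thm:rel}
Relative to the points of $V$ with positive entries, $\M^+$ is described by a system of $d-n(k-1)$ strict inequalities. No description relative to these points uses fewer polynomials.
\end{theorem}

\begin{proof}
In the family just used, also set the first row of $W_e$ equal to $\ones$ on each terminal edge. This leaves $d-n(k-1)$ variables. At $t=0$ the vectors $W_e\mu_v$ are still positive, and $P(0)$ is now the uniform distribution. A small corner thus consists of positive tensors, and the same argument gives the lower bound.

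For the upper bound, observe that multiplying $P(x)$ by $\prod_a\lambda_a(x_a)$, for positive vectors $\lambda_a$, and then rescaling preserves $\M^+$, by \eqref{eq:normalize}. Each positive tensor $P$ can be transformed by such multiplications into a unique tensor $P^*$ that equals 1 at every pattern differing from $(1,\dots,1)$ in at most one place. The entries of $P^*$ are Laurent monomials in those of $P$.

The fibers of $P\mapsto P^*$ in $\M^+$ have dimension $n(k-1)$. So the Zariski closure $Y$ of $Y^+=\{P^*:P\in\M^+\}$ has dimension $d-n(k-1)$. By Zariski density, $P^*\in Y$ for every positive $P\in V$. Moreover $P\in\M^+$ exactly when $P^*\in Y^+$. A point of $Y$ lies in $Y^+$ exactly when it is positive and, once scaled to sum to 1, satisfies the strict inequalities of Theorem \ref{thm:ns}. The Br\"ocker--Scheiderer theorem replaces these conditions by $\dim Y$ strict inequalities. Substituting $P^*$ in them and clearing the positive denominators completes the proof.
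\end{proof}

For two states and three leaves the minimum is therefore four. The two systems compared in \cite[\S4.3]{ART} have twelve and eighteen members.

\section{Inequalities for real parameters via trace forms}\label{sec:real}

By Lemma \ref{lem:delta}, the parameters are real when each $G_{abc}$ is positive definite. This matrix never has more than $\half$ negative eigenvalues, and that restriction lowers the number of inequalities needed to test it.

We use the following criterion of Br\"ocker and Scheiderer \cite[Chapter V, \S1]{ABR}. Regard the orderings of a field $K$ as characters $K^*\to\{\pm1\}$. A \emph{fan} is a set of orderings that is closed under products of three. Let $\mathcal S\subset V$ be given by a system of strict inequalities, and let $m\ge1$. Consider the finite fans, in the residue fields at prime ideals of $\R[V]$, in which exactly one ordering satisfies the system. If all of them have at most $2^m$ elements, then $\mathcal S$ is given by $m$ strict inequalities.

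\begin{theorem}\label{thm:real}
The set $\M^{\R}$ is described by a system of $(n-2)\half$ strict inequalities. No description uses fewer polynomials, even relative to the points where $\delta\ne0$.
\end{theorem}

\begin{proof}
Put $m=\half$. For each internal vertex $v$, choose leaves $a,b,c$ in its three branches. Let $\mathcal S_v\subset V$ be the set where $\delta\ne0$ and $G_{abc}$ is positive definite. It is given by strict inequalities, and $\M^{\R}=\bigcap_v\mathcal S_v$.

Take a finite fan with exactly one ordering in $\mathcal S_v$. Then $\delta\ne0$ in its field, and $G_{abc}$ is congruent there to an invertible diagonal matrix. Send each ordering to the vector of signs of the diagonal entries. Since the fan is closed under triple products, this is a bijection onto a subgroup of $\{\pm1\}^k$, of order $2^q$, say. The subgroup projects bijectively onto some $q$ of the coordinates, so it has an element with at least $q$ negative entries. By Lemma \ref{lem:delta}(iii) and Tarski's transfer principle, $q\le m$. Hence $m$ inequalities suffice for each $\mathcal S_v$.

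For the lower bound, given $t\in\R^m$, let $R(t)$ be the $k\times k$ block diagonal matrix with blocks
\[
\begin{pmatrix}1&\sqrt{t_i}\\1&-\sqrt{t_i}\end{pmatrix},\qquad 1\le i\le m,
\]
followed by a block $(1)$ if $k$ is odd. The entries of $\Diag(\ones)\cdot(R(t),R(t),R(t))$ are real polynomials in $t$. Write some point of $\M^+$ as $\varphi(\ones,W)$, and give each internal vertex $v$ its own vector $t_v$. Replace each $W_{(u,v)}$ by
\[
R(t_u)R(\ones)^{-1}\,W_{(u,v)}\,\bigl(R(t_v)R(\ones)^{-1}\bigr)^T,
\]
omitting the factor at a leaf. After scaling, this gives a real rational family $P(t)\in V$ in $(n-2)m$ variables. It has $\delta\ne0$ when all variables equal 1, so there is a corner on which $\delta\ne0$.

At a point of this corner, the marginal for $v$ has the form
\[
P_{abc}=\Diag(\ones)\cdot\bigl(R(t_v)B_1,R(t_v)B_2,R(t_v)B_3\bigr)
\]
with real invertible $B_i$. By \eqref{eq:eig}, the rows of $N_{va}$ are multiples of those of $R(t_v)B_1$. They are all real exactly when every entry of $t_v$ is positive. So just one point of the corner lies in $\M^{\R}$, and (a) applies.
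\end{proof}

Taking $n=3$ and using \eqref{eq:eig} once more shows that the sign test sought in \cite[\S3]{ART} for $k>3$ cannot consist of one polynomial.

\begin{corollary}
Among the real tensors in the $GL(k,\C)^3$-orbit of $\Diag(\ones)$, those in its $GL(k,\R)^3$-orbit cannot be recognized from the signs of fewer than $\half$ polynomials.
\end{corollary}

\emph{Remark.} The number in Theorem \ref{thm:real} is the largest rank of an elementary abelian 2-subgroup of the label swapping group. Br\"ocker \cite{Br98} found that this invariant governs generic descriptions of the orbit spaces of finite linear groups; see also \cite{MRS}. The theorem carries that phenomenon over to the present model.

\smallskip

\emph{Remark.} Like that of Theorem \ref{thm:rel}, the upper bound is not constructive in general. For $k\le3$ one may use $\det G_{abc}>0$. For $k=4$, let $D_1,\dots,D_4$ be the leading principal minors of $G_{abc}$ in a basis that begins with $\ones$, so $D_1=4$. Then
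\[
D_3>0,\qquad D_2D_4>0,
\]
multiplied by large even powers of $\delta$, form an optimal pair. Indeed, the only unwanted sign pattern they allow is $(+,-,+,-)$, and it would give three negative eigenvalues.

\section{GM(2) with arbitrary stochastic parameters}\label{sec:two}

In this section $k=2$ and the states are $0,1$. A singular distribution factors into independent pieces. Several edges of $T$ may then merge into a single edge of one piece, and which edges must be tested depends on the distribution. We first give inequalities that force the correct factorization, and then test all possible merged edges at once.

Write $\gamma_{ab}=\det P_{ab}$, which is the covariance of $X_a$ and $X_b$, also when $a=b$. For disjoint sets of leaves put $\rho_{AB}=\sum_{a\in A,b\in B}\gamma_{ab}^2$. When parameters are given, put $\nu_v=\pi_v(0)\pi_v(1)$.

\subsection{Inequalities that force a factorization}

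Consider the following $4n-5$ inequalities. There is one for each edge, with split $A|B$, one for each internal vertex, whose branches have leaf sets $A,B,C$, and one for each leaf $a$:
\begin{align}
n^2\rho_{AB}&\ge\|P-P_A\otimes P_B\|^2,\label{eq:s1}\\
n\sum_{a\in A,\,b\in B,\,c\in C}\gamma_{ab}\gamma_{ac}\gamma_{bc}
&\ge\rho_{AB}\rho_{AC}+\rho_{AB}\rho_{BC}+\rho_{AC}\rho_{BC},\label{eq:s2}\\
n\gamma_{aa}&\ge\sum_{b\ne a}\gamma_{ab}^2.\label{eq:s3}
\end{align}
The norm is the Euclidean one. Relatives of \eqref{eq:s2} for a single triple of leaves occur in \cite{ZS}.

\begin{lemma}\label{lem:valid}
Inequalities \eqref{eq:s1}--\eqref{eq:s3} hold on $\M$.
\end{lemma}

\begin{proof}
It suffices to consider $\M^+$. Inequality \eqref{eq:s3} follows from $\gamma_{ab}^2\le\gamma_{aa}\gamma_{bb}$. Root $T$ at an internal vertex $v$, and put $\theta_a=\det N_{va}$ and $\beta_A=\sum_{a\in A}\theta_a^2\le|A|$. For leaves in different branches, $\gamma_{ab}=\nu_v\theta_a\theta_b$. The two sides of \eqref{eq:s2} are therefore
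\[
n\nu_v^3\beta_A\beta_B\beta_C\qquad\text{and}\qquad
\nu_v^4\beta_A\beta_B\beta_C(\beta_A+\beta_B+\beta_C),
\]
which proves that inequality.

For \eqref{eq:s1}, let $v$ be an internal endpoint of the edge. Let $D_A$ be the difference between the distributions on $A$ given $X_v=1$ and given $X_v=0$. Then $P-P_A\otimes P_B=\nu_vD_A\otimes D_B$. Couple the two conditional processes so that, along an edge $e$, an agreement always persists and a disagreement persists with probability $|\det M_e|$. They disagree at $a$ with probability $|\theta_a|$. The positive and negative parts of $D_A$ thus each have mass at most $\sum_{a\in A}|\theta_a|$, and so $\|D_A\|^2\le2|A|\beta_A$. Since $\rho_{AB}=\nu_v^2\beta_A\beta_B$ and $4|A||B|\le n^2$, the result follows.
\end{proof}

For $P\in V$, call an edge with split $A|B$ \emph{cut} if $P=P_A\otimes P_B$. Deleting the cut edges partitions the leaves into \emph{blocks}. The blocks $L$ span vertex-disjoint subtrees $T_L$, and $P$ is the product of the marginals $P_L$. Leaves in different blocks have covariance zero.

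\begin{lemma}\label{lem:blocks}
Suppose $P\in V$ satisfies \eqref{eq:s1}--\eqref{eq:s3}, and let $L$ be a block. If $|L|=1$, then $P_L$ is nonnegative. Otherwise $\gamma_{ab}\ne0$ for all $a,b\in L$, and $P_L$ arises from real nonsingular parameters, with all $\pi_v$ positive, on the binary tree induced by $L$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:s3}. For any edge, the matrix $(\gamma_{ab})_{a\in A,b\in B}$ has rank at most 1. This is because its direct sum with the matrix $(1)$ is obtained, by linear maps on both sides, from a flattening of rank at most 2. If the edge is not cut, the covariance matrix is nonzero by \eqref{eq:s1}.

Let $e_1,\dots,e_q$ be the path from $a$ to another leaf of $L$. We claim that for each $i$, some leaf beyond $e_i$ has nonzero covariance with $a$. This holds for $i=1$, as $e_1$ is not cut. Let $A,B,C$ be the branches at the vertex between $e_i$ and $e_{i+1}$, with $a\in A$ and with $B$ beyond $e_{i+1}$. Neither edge is cut, so $\rho_{AB}+\rho_{AC}>0$ and $\rho_{AB}+\rho_{BC}>0$. If $\rho_{AB}$ were zero, then \eqref{eq:s2} would have left side zero and right side positive. So the covariance matrix for $e_i$ has a nonzero column $b\in B$. By induction its row $a$ is nonzero. Since its rank is 1, $\gamma_{ab}\ne0$, and the claim follows.

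Taking $i=q$ shows that distinct leaves of $L$ have nonzero covariance. Then \eqref{eq:s3} gives $\gamma_{aa}>0$, so $\pi_a$ is positive. This settles the case $|L|=2$.

Let $v$ have degree 3 in $T_L$. The nonzero terms on the left of \eqref{eq:s2} are those with $a,b,c\in L$. Replacing $a$ by another leaf of $L$ in the same branch multiplies $\gamma_{ab}$ and $\gamma_{ac}$ by a common factor. So these terms all have the same sign, which by \eqref{eq:s2} is positive. Let $\gamma_{abc}$ be the third central moment. Writing $P_{abc}(1,\cdot,\cdot)-(\pi_a(1)+z)P_{bc}$ in centered coordinates shows that its determinant is
\[
\gamma_{bc}z^2-\gamma_{abc}z-\gamma_{ab}\gamma_{ac}.
\]
The discriminant $\gamma_{abc}^2+4\gamma_{ab}\gamma_{ac}\gamma_{bc}$ is positive. Hence $E_1=I-E_0$ has distinct real eigenvalues, and $G_{abc}$ is positive definite.

The marginal $P_L$ lies on the variety of the induced tree, so Lemma \ref{lem:delta} now gives real nonsingular parameters. Finally, $\gamma_{ab}\gamma_{ac}\gamma_{bc}=\nu_v^3(\theta_a\theta_b\theta_c)^2$ shows that $\nu_v>0$, so $\pi_v$ is positive.
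\end{proof}

\subsection{Inequalities from families of paths}

For each path $uv$ in $T$, with an arbitrary orientation, define
\begin{align*}
F_{uv}&=\sum(\gamma_{ab}\gamma_{ab'}\gamma_{a'b})^2\,\det\Flat_{ab|a'b'},\\
F'_{uv}&=\sum(\gamma_{ab}\gamma_{ab'}\gamma_{a'b})^2\,
\bigl(\gamma_{aa'}^2\gamma_{bb'}^2-\gamma_{ab}^2\gamma_{a'b'}^2\bigr),
\end{align*}
where the sums run over all frames for $uv$. The last factors are, respectively, a boundary polynomial from \cite{ARSZ} and a form of the four-point inequality of \cite{CF}. For real nonsingular parameters, \eqref{eq:frame} shows that these factors are positive multiples of
\begin{equation}\label{eq:pair}
\prod_{s,s'}P_{uv}(s,s')\qquad\text{and}\qquad(\nu_u\nu_v)^2-(\det P_{uv})^4 .
\end{equation}

\begin{lemma}\label{lem:2x2}
A real $2\times2$ distribution $P_{uv}$ with positive marginals is nonnegative if, and only if, both numbers in \eqref{eq:pair} are nonnegative.
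\end{lemma}

\begin{proof}
Necessity follows from the Cauchy--Schwarz inequality. For sufficiency, suppose after relabeling that $P_{uv}(0,1)<0$. The diagonal entries are then positive, so the first condition gives $P_{uv}(1,0)\le0$. But
\[
\det P_{uv}=\pi_u(0)\pi_v(1)-P_{uv}(0,1)=\pi_u(1)\pi_v(0)-P_{uv}(1,0).
\]
Hence $(\det P_{uv})^2>\nu_u\nu_v$, contrary to the second condition.
\end{proof}

There are quadratically many paths, but their inequalities can be combined into linearly many. Call a set $\mathcal F$ of paths \emph{laminar} if the edge sets of any two of them are disjoint or nested. Define polynomials $\Phi_j$ and $\Phi_j'$ in the entries of $P$ by
\[
\Phi(z)=\sum_{\mathcal F\text{ laminar}}\ \prod_{uv\in\mathcal F}zF_{uv}=1+\sum_{j\ge1}\Phi_jz^j,
\]
and by the same formula with $F'$ in place of $F$.

A laminar set has at most $3n-5$ members. To see this, first add to it all single edges. Its maximal members then divide the edges of $T$ into $q$ paths. All $2n-2$ vertices have odd degree, so each is an end of one of these paths, and $q\ge n-1$. A path with $\ell$ edges contains at most $2\ell-1$ members. The total is thus at most $2(2n-3)-q\le3n-5$.

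\begin{theorem}\label{thm:two}
Let $k=2$. A point $P\in V$ lies in $\M$ if, and only if, it satisfies \eqref{eq:s1}--\eqref{eq:s3} and
\[
\Phi_j\ge0,\qquad\Phi'_j\ge0\qquad(1\le j\le3n-5).
\]
This system has $10n-15$ inequalities, and every description of $\M$ uses at least $4n-5$ polynomials.
\end{theorem}

\begin{proof}
The lower bound is part of Theorem \ref{thm:ns}. By Lemma \ref{lem:2x2}, all $F_{uv}$ and $F'_{uv}$ are nonnegative on $\M^+$, and hence on $\M$. With Lemma \ref{lem:valid}, this shows that the system is necessary.

Suppose $P$ satisfies it. For a block $L$, call the vertices of degree 1 or 3 in $T_L$ its \emph{nodes}, and the paths between consecutive nodes its \emph{segments}. By Lemma \ref{lem:blocks}, the weight $(\gamma_{ab}\gamma_{ab'}\gamma_{a'b})^2$ of a frame is nonzero exactly when the frame lies in one block. Consequently $F_{uv}(P)$ and $F'_{uv}(P)$ vanish unless $u$ and $v$ are nodes of the same block. In that case $uv$ is a union of segments.

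Fix a segment $uv$. Any path whose $F$ is nonzero at $P$ either contains $uv$ or shares no edge with it. So adding or removing $uv$ preserves laminarity, for sets of such paths. At the point $P$, it follows that
\[
1+zF_{uv}\quad\text{divides}\quad\Phi(z).
\]
But $\Phi(z)$ has constant term 1 and nonnegative coefficients, so it has no positive root. Therefore $F_{uv}(P)\ge0$. In the same way $F'_{uv}(P)\ge0$.

The frames of nonzero weight for this segment are those in its block $L$, and there is at least one. Use the parameters for $P_L$ given by Lemma \ref{lem:blocks}. Then $F_{uv}(P)$ and $F'_{uv}(P)$ are positive multiples of the numbers \eqref{eq:pair}, so $P_{uv}$ is nonnegative by Lemma \ref{lem:2x2}. Thus each $P_L$ arises from stochastic parameters. As the $T_L$ are vertex-disjoint, the product $P$ lies in $\M$.
\end{proof}

\emph{Remark.} Without the laminar restriction the $\Phi_j$ would be elementary symmetric functions, which Averkov and Henk \cite{AH} used to describe simple polytopes by few inequalities. Maximal laminar sets within a single path correspond to triangulations of a polygon. These also index the positivity tests for the Grassmannian of planes \cite{FZ}.

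\section{GM($k$) with arbitrary stochastic parameters, $k\ge3$}\label{sec:three}

We now show that nothing like Theorem \ref{thm:two} holds for larger $k$. The bounds of this section hold even relative to the probability distributions in $V$.

Call $P$ a \emph{direct sum} of probability distributions $P_1,\dots,P_q$ if it is a mixture of them with positive coefficients, and they use disjoint sets of states at each leaf. Consider a realization of $P$. Given a state of positive probability at an internal vertex, the three branches are independent, yet all leaves must use states of the same summand. The internal state therefore determines the summand. Conversely, realizations of the summands can be combined using block diagonal weights. This proves:
\begin{quote}
$(*)$\quad A direct sum lies in $\M$ if, and only if, its summands have realizations that use at most $k$ states in total at each internal vertex.
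\end{quote}

On three leaves, the least number of states in a realization is the nonnegative rank of the tensor. For a nonnegative $2\times2\times2$ tensor it is at most 4. Seigal and Mont\'ufar \cite{SM} proved that a \emph{positive} $2\times2\times2$ tensor has nonnegative rank at most 3 if, and only if, in at least one of the three directions the determinants of its two slices have a nonnegative product.

\subsection{Unions of systems}

\begin{theorem}\label{thm:cases}
Let $k\ge3$, and put $m=\lfloor k/3\rfloor\lfloor(n+1)/4\rfloor$. Any description of $\M$ as a union of systems has at least $(7/4)^m$ systems. In particular, one system never suffices.
\end{theorem}

\begin{proof}
For small $t\in\R^3$, let $Y(t)$ be the $2\times2\times2$ tensor with slices
\[
\begin{pmatrix}1&1\\1&1+t_1\end{pmatrix},\qquad
\begin{pmatrix}1&1+t_2\\1+t_3&1/2\end{pmatrix}.
\]
In direction $i$, one slice has determinant $t_i$ and the other has negative determinant. All three 2-way marginals have negative determinant. The product of these three determinants is nonnegative for any tensor of nonnegative rank at most 2. So $Y(t)$ has nonnegative rank 4 if all $t_i>0$, and 3 otherwise.

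Form the direct sum of $\lfloor k/3\rfloor$ normalized copies of $Y$, each with its own variables, and $k-3\lfloor k/3\rfloor$ point masses. It uses at most $k$ states at each leaf. By $(*)$, its nonnegative rank is at most $k$ exactly when every copy has nonnegative rank 3.

The tree $T$ contains $\lfloor(n+1)/4\rfloor$ triples of leaves that span vertex-disjoint subtrees. To find them, root $T$ on an edge. Take a lowest vertex with at least three leaves below it, which then has at most four. Select three of them, delete the subtree, and repeat while three leaves remain.

Place an independent copy of the direct sum on each triple, and point masses on the other leaves. This gives a family $P(t)$ of probability distributions in $3m$ variables. It lies in $\M$ exactly when none of the $m$ copies of $Y$ has three positive variables. That happens on an open set, so the whole family lies in $V$.

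In a corner of this family, $7^m$ of the $8^m$ points lie in $\M$. By (b), each system of the union selects a coset consisting of such points, or nothing. The projection of this coset to each factor $\{\pm1\}^3$ is a coset that misses a point, so it has at most 4 elements. Each system therefore accounts for at most $4^m$ points.
\end{proof}

\subsection{Formulas of bounded depth}

One might try to avoid Theorem \ref{thm:cases} by using intersections of unions, or by nesting more deeply. Allow conjunctions and disjunctions of any number of terms. Let the \emph{depth} of a description be the number of levels to which they are nested, and its \emph{size} the number of atoms and connectives.

On a corner, each atom is a constant or a parity test on the signs $\epsilon_i$. We will build a family in which membership in $\M$ depends on a count modulo 3, which is hard to express by parities. The next lemma provides a distribution that acts as a Boolean variable.

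\begin{lemma}\label{lem:variable}
Take a caterpillar with binary leaves $a_0,\dots,a_{q+1}$ in order, where $1\le q\le4$. For $1\le j\le q$, give the vertex $v_j$ adjacent to $a_j$ one of the labels $+,-,0$. There is a probability distribution with $P_{a_0a_{q+1}}$ invertible and with these properties.
\begin{enumerate}
\item[(i)] In any realization, a vertex labeled $0$ has at least three states, and so does at least one of any two vertices labeled $+$ and $-$.
\item[(ii)] For either sign, there is a realization with two states at the vertices labeled by that sign and at most three at the other $v_j$. Additional vertices inserted on the path from $a_0$ to $a_{q+1}$ need only two states.
\end{enumerate}
\end{lemma}

\begin{proof}
For intervals $I,J$, let $K(I,J)$ be the $2\times2$ matrix whose rows are the barycentric coordinates of the ends of $I$ with respect to the ends of $J$. It is invertible, and $K(I,J)K(J,J')=K(I,J')$. It is nonnegative exactly when $I\subset J$, and it is positive when $I$ lies in the interior of $J$.

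Put $J_0=[-1,1]$ and $J_{q+1}=[-11,11]$. According as $v_j$ is labeled $+$, $-$, or $0$, let $J_j$ be
\[
[-1-j,\,6+j],\qquad[-6-j,\,1+j],\qquad\text{or}\qquad[-\tfrac12,\tfrac12].
\]
For small $\eta>0$, let $D_0=\diag(\frac12+\eta,\frac12-\eta)$ and $D_1=\diag(\frac12-\eta,\frac12+\eta)$. Define $P(x_0,\dots,x_{q+1})$ to be the $(x_0,x_{q+1})$ entry of
\[
\tfrac12K(J_0,J_1)D_{x_1}K(J_1,J_2)\cdots D_{x_q}K(J_q,J_{q+1}).
\]
This arises from real nonsingular 2-state parameters rooted at $a_0$. All $\pi_v$ are positive, since $0$ is interior to every $J_j$.

Suppose a realization has at most two states at $v_j$. Then the marginal on $a_0,a_j,a_{q+1}$ lies in GM(2), and Lemma \ref{lem:delta}(i) forces $J_0\subset J_j$. If the same holds at $v_{j'}$ with $j<j'$, the marginal on $a_0,a_j,a_{j'},a_{q+1}$ likewise forces $J_j\subset J_{j'}$. The interval labeled $0$ does not contain $J_0$, and intervals of opposite signs are never nested. This proves (i).

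For (ii), note that $J_0$, the intervals of the chosen sign, and $J_{q+1}$ form a chain, each in the interior of the next. We can therefore choose intervals
\[
J_0\subset I_1\subset I_1'\subset\dots\subset I_q\subset I_q'\subset J_{q+1},
\]
with $I_j=I_j'=J_j$ if $v_j$ has the chosen sign, and with $I_j$ interior to $I_j'$ otherwise. Then $P$ is obtained by joining the $2\times2\times2$ tensors with slices
\[
K(I_j,J_j)D_xK(J_j,I_j'),\qquad x=0,1,
\]
by nonnegative $2\times2$ matrices. At a vertex of the chosen sign the slices are $D_0,D_1$, and two states suffice. At any other vertex, both slices tend to the positive matrix $\frac12K(I_j,I_j')$ as $\eta\to0$, and they have equal determinants. For small $\eta$ three states then suffice, by the result of \cite{SM}. These realizations also show that $P$ is nonnegative.
\end{proof}

\begin{theorem}\label{thm:depth}
For each $D$ there is a $c>0$ such that the following holds for all large $n$. If $k\ge16$ and $T$ is the $n$-leaf caterpillar, then every description of $\M$ of depth at most $D$ has size at least $\exp(n^c)$.
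\end{theorem}

\begin{proof}
Let $m=\lfloor n/18\rfloor$ and $x\in\{0,1\}^m$. Take Boolean variables $y_{i,a}$ for $0\le i\le m$ and $a\in\mathbb Z/3$. For $1\le i\le m$, \emph{step} $i$ consists of the six clauses
\[
(x_i\ne b)\ \vee\ \neg y_{i-1,a}\ \vee\ y_{i,a+b},\qquad a\in\mathbb Z/3,\quad b\in\{0,1\}.
\]
Declare the literals $\neg y_{0,0}$, $y_{m,1}$, and $y_{m,2}$ to be false. The clauses force $y_{i,a}$ to be true for $a=x_1+\dots+x_i$. Making all other variables false, we see that they are satisfiable exactly when $\sum_ix_i\equiv0\pmod3$.

To encode the input, let $Z(\tau)$ be the 3-leaf distribution with uniform root vector and matrices
\[
M_1=M_2=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad
M_3=\begin{pmatrix}\tau&1-\tau\\1/2&1/2\end{pmatrix}.
\]
For small $\tau$ it is positive, and its two slices in the first direction have equal determinants. By Lemma \ref{lem:delta}(i) and \cite{SM}, its nonnegative rank is 2 if $\tau>0$ and 3 if $\tau<0$. Given small nonzero $t_1,\dots,t_m$, let $x_i=1$ if $t_i>0$, and $x_i=0$ otherwise.

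List the clauses step by step, and allot to them successive triples of consecutive leaves of $T$. The vertex adjacent to the middle leaf of a triple is the \emph{vertex of the clause}. We define seven distributions with binary leaves. Each is a product of factors on vertex-disjoint subtrees, with point masses at the leaves not mentioned.

The first has one factor on the triple of each clause. For a clause of step $i$, this factor is $Z(t_i)$ if $b=0$, and $Z(-t_i)$ if $b=1$.

The other six are indexed by $a\in\mathbb Z/3$ and a parity. Each has a factor from Lemma \ref{lem:variable} for every variable $y_{i,a}$ with $i$ of that parity. The end leaves of this factor are the first leaf of step $\max(i,1)$ and the last leaf of step $\min(i+1,m)$. Its other leaves are the middle leaves of the clauses containing $y_{i,a}$, of which there are at most four. The label is $0$ for a literal declared false. Otherwise it is $+$ for $y_{i,a}$ and $-$ for $\neg y_{i,a}$.

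Let $P(t)$ be the direct sum, with equal coefficients, of these seven distributions and $k-16$ point masses. It uses at most $k-2$ states at each leaf. We claim that $P(t)\in\M$ exactly when the clauses are satisfiable.

Suppose $P(t)\in\M$, and take realizations as in $(*)$. At the vertex of a clause, each of the seven distributions has at least two states, since that vertex separates two leaves with an invertible joint distribution. Together they have at most 16. So one of the three that carry the literals of the clause has exactly two states there. If it is the first distribution, then $x_i\ne b$. If not, make the corresponding literal true. By Lemma \ref{lem:variable}(i), these choices are consistent and never use a literal declared false. They satisfy every clause.

Conversely, given a satisfying assignment, use the realizations of Lemma \ref{lem:variable}(ii) and minimal realizations of the factors $Z(\pm t_i)$. The seven distributions then use at most 16 states at the vertex of each clause, and at most 14 elsewhere. By $(*)$ the claim follows.

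In particular $P(t)\in\M$ when all $t_i$ are small and negative, so the family lies in $V$. Restrict a description of $\M$ to a corner of it. By Lemma \ref{lem:corner}, we obtain a Boolean circuit with conjunctions, disjunctions, negations, and one layer of parity gates that decides whether $\sum_ix_i\equiv0\pmod3$. Its depth is bounded in terms of $D$, and its number of gates is at most a constant times the size of the description. By the theorem of Razborov and Smolensky \cite{Raz,Smol}, such a circuit has at least $\exp(m^{c'})$ gates for large $m$, where $c'>0$ depends only on the depth. Any $c<c'$ will do.
\end{proof}

\smallskip

Two gaps remain. We have not determined whether the full 2-state model can be described by exactly $4n-5$ inequalities, as its nonsingular part can. Nor have we determined whether Theorem \ref{thm:depth} extends to $3\le k\le15$, and so to DNA. In that range, our exponential bound covers only unions of systems.

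\begin{thebibliography}{99}

\bibitem{AJRS} E.~S. Allman, P.~D. Jarvis, J.~A. Rhodes, and J.~G. Sumner, \emph{Tensor rank, invariants, inequalities, and applications}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1014--1045.

\bibitem{ARSZ} E.~S. Allman, J.~A. Rhodes, B.~Sturmfels, and P.~Zwiernik, \emph{Tensors of nonnegative rank two}, Linear Algebra Appl., 473 (2015), pp.~37--53.

\bibitem{ART} E.~S. Allman, J.~A. Rhodes, and A.~Taylor, \emph{A semialgebraic description of the general Markov model on phylogenetic trees}, SIAM J. Discrete Math., 28 (2014), pp.~736--755. Results are numbered here as in arXiv:1212.1200.

\bibitem{ABR} C.~Andradas, L.~Br\"ocker, and J.~M. Ruiz, \emph{Constructible Sets in Real Geometry}, Springer, Berlin, 1996.

\bibitem{AH} G.~Averkov and M.~Henk, \emph{Representing simple $d$-dimensional polytopes by $d$ polynomials}, Math. Program., 126 (2011), pp.~203--230.

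\bibitem{Br91} L.~Br\"ocker, \emph{On basic semialgebraic sets}, Exposition. Math., 9 (1991), pp.~289--334.

\bibitem{Br98} L.~Br\"ocker, \emph{On symmetric semialgebraic sets and orbit spaces}, Banach Center Publ., 44 (1998), pp.~37--50.

\bibitem{CF} J.~A. Cavender and J.~Felsenstein, \emph{Invariants of phylogenies in a simple case with discrete states}, J. Classification, 4 (1987), pp.~57--71.

\bibitem{Chang} J.~T. Chang, \emph{Full reconstruction of Markov models on evolutionary trees: identifiability and consistency}, Math. Biosci., 137 (1996), pp.~51--73.

\bibitem{FZ} S.~Fomin and A.~Zelevinsky, \emph{Cluster algebras II: Finite type classification}, Invent. Math., 154 (2003), pp.~63--121.

\bibitem{KL} S.~Klaere and V.~Liebscher, \emph{An algebraic analysis of the two state Markov model on tripod trees}, Math. Biosci., 237 (2012), pp.~38--48.

\bibitem{MRS} P.~Moustrou, C.~Riener, and R.~Schabert, \emph{Constructively describing orbit spaces of finite groups by few inequalities}, preprint, 2024.

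\bibitem{Rabin} M.~O. Rabin, \emph{Proving simultaneous positivity of linear forms}, J. Comput. System Sci., 6 (1972), pp.~639--650.

\bibitem{Raz} A.~A. Razborov, \emph{Lower bounds on the size of bounded depth circuits over a complete basis with logical addition}, Math. Notes, 41 (1987), pp.~333--338.

\bibitem{Sch} C.~Scheiderer, \emph{Stability index of real varieties}, Invent. Math., 97 (1989), pp.~467--483.

\bibitem{SM} A.~Seigal and G.~Mont\'ufar, \emph{Mixtures and products in two graphical models}, J. Algebr. Stat., 9 (2018), pp.~1--20.

\bibitem{Smol} R.~Smolensky, \emph{Algebraic methods in the theory of lower bounds for Boolean circuit complexity}, in Proc. 19th ACM Symposium on Theory of Computing, 1987, pp.~77--82.

\bibitem{ZS} P.~Zwiernik and J.~Q. Smith, \emph{Implicit inequality constraints in a binary tree model}, Electron. J. Stat., 5 (2011), pp.~1276--1312.

\end{thebibliography}

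\end{document}
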